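# Antisymmetric variable ordering structures in the plane: existence and convex scalarization of nondominated elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a variable ordering structure gives every compact set a nondominated element, and when such an element can be found by minimizing a convex function that increases along the cones. On a convex subset of the plane, for an ordering map with closed graph and nontrivial pointed convex cones as values, both hold if and only if no two points dominate each other. The function can be chosen as a finite sum of exponentials of linear functionals. On a compact convex set the minimizers of these sums are then exactly the properly nondominated elements, and they form a path connected set. If the cones share a ray, convex functionals characterize the properly nondominated elements of nonconvex compact sets as well. Examples with Bishop-Phelps cones show that the equivalences fail in $\mathbb R^3$. In all finite dimensions we give a criterion for scalarization by exponential sums, and an existence theorem for compact convex sets that requires antisymmetry of sufficiently enlarged Bishop-Phelps cones.

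**Key Words:** Vector optimization, variable ordering structure, nondominated element, antisymmetry, scalarization, Bishop-Phelps cone.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C46, 52A10, 91B16.

## 1 Introduction

Vector optimization with a fixed closed pointed convex cone in $\mathbb R^n$ rests on a few basic facts. Compact sets have efficient elements. The properly efficient elements of a convex set are the minimizers of strictly positive weighted sums [4, 11]. The efficient set of a compact convex set is connected [14]. In 1974 Yu [19] allowed the cone to depend on the point: $a$ dominates $y\ne a$ if $y-a\in\mathcal D(a)$. This models preferences that change with the values already attained, for instance in image registration [6]. The relation is usually not transitive, and even existence can fail.

Eichfelder and Ha [7] studied the case of Bishop-Phelps cones $\mathcal D(y)=\{d\mid \|d\|\le \ell(y)(d)\}$. They showed that $\bar y$ is nondominated in $A$ exactly when it is the strict minimizer on $A$ of
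$$\xi_{\bar y}(y)=\ell(y)(y-\bar y)+\|y-\bar y\|.$$
This functional depends on $\bar y$, so it tests a candidate but does not produce one. Their existence result [7, Theorem 3.19(ii)] takes $\ell$ Lipschitz of rank $K$ with $K\|a\|<1$ on $A$. In that case the single functional $\ell(0)$ is strictly positive on all the cones. The other existence results for nonconvex sets known to us use such a functional or assumptions of transitivity type (see [6] and the related variational principles in [2]), or they exclude cycles of every length [3, 18].

One condition is obviously necessary for existence in all compact sets: no two points may dominate each other. Our main result, Theorem 3.3, is that for two objectives this condition is also sufficient. We assume only that the domain is convex, that the graph of $\mathcal D$ is closed and that the cones are nontrivial, pointed and convex. The two-point condition then excludes all cycles. It even yields, on each compact set, one convex function
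$$u(y)=\sum_{j=1}^N c_j\exp\phi_j(y),\qquad c_j>0,\quad \phi_j\text{ linear},$$
that increases strictly along every cone. These functions take over the role of weighted sums: they produce all properly nondominated elements of a compact convex set (Theorem 3.8). If the cones share a ray, for instance if they contain $\mathbb R^2_+$, convex functions do the same for arbitrary compact sets (Theorem 3.10).

The closest earlier result known to us is from consumer theory. Rose [15] proved that for two goods the weak axiom of revealed preference excludes cycles, and Gale [10] showed that this fails for three goods. There the cones are half-planes with a common ray. Our cones may be arbitrarily thin and need not have a common ray or lie in a common half-plane. Concave utilities for finite data are constructed in [13, 16], and quasiconvex potentials for cyclically quasimonotone maps are the subject of [5].

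Section 2 collects the basic notions. Section 3 contains the existence and scalarization theorems, and Section 4 applies them to bicriteria problems. Section 5 shows what fails and what remains true for three or more objectives. Section 6 concludes with a result for minimal elements.

## 2 Auxiliary: ordering maps and scalarizing functionals

### 2.1 Ordering maps and Bishop-Phelps cones

Throughout, $Y=\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an arbitrary norm, with dual norm $\|\cdot\|_*$. For a cone $C$ put
$$C^\#=\{\phi\in Y^*\mid \phi(d)>0\text{ for all }d\in C\setminus\{0\}\}.$$
The contingent cone of $A$ at $\bar y$ is denoted by $\operatorname{Tan}(A,\bar y)$. For convex $A$ it is the closed cone generated by $A-\bar y$.

**Definition 2.1.** A cone-valued map $\mathcal D$ is *regular* on $\Omega\subset Y$ if each $\mathcal D(y)$, $y\in\Omega$, is a pointed convex cone different from $\{0\}$, and its graph over $\Omega$ is closed in $\Omega\times Y$.

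**Definition 2.2.** A point $a$ *dominates* $y$ if $y-a\in\mathcal D(a)\setminus\{0\}$.

(i) $\mathcal D$ is *antisymmetric* on $\Omega$ if no two points of $\Omega$ dominate each other. It is *acyclic* on $\Omega$ if domination has no finite cycle in $\Omega$.

(ii) $\bar y\in A$ is a *nondominated* element of $A$ if no point of $A$ dominates it. If the cones have interior points, $\bar y$ is *weakly nondominated* if $\bar y-a\notin\operatorname{int}\mathcal D(a)$ for all $a\in A$.

(iii) A nondominated element $\bar y$ is *properly nondominated* if $\operatorname{Tan}(A,\bar y)\cap(-\mathcal D(\bar y))=\{0\}$.

Part (iii) is modeled on Borwein's definition [4]. Other notions of properness for variable cones are studied in [8].

**Proposition 2.3.** *Let $C\ne\{0\}$ be a closed pointed convex cone.*

*(i) $C^\#$ is nonempty, open and convex. If $L$ is a closed convex cone with $L\cap(-C)=\{0\}$, then some $\phi\in C^\#$ is nonnegative on $L$.*

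*(ii) If $-w\notin C$, then $C+\mathbb R_+w$ is a closed pointed convex cone.*

*(iii) If $\mathcal D$ is regular on $\Omega$ and $\phi\in\mathcal D(y)^\#$, then $\phi\in\mathcal D(z)^\#$ for all $z\in\Omega$ near $y$.*

*Proof.* (i) The cone $C$ has a compact convex base. This gives the first claim, and strict separation of the base of $-C$ from $L$ gives the second.

(ii) If $d_j+s_jw$ converges with $d_j\in C$ and $s_j\ge0$, then $(s_j)$ is bounded, since otherwise $-w\in C$. So the cone is closed. If $d+sw=-(d'+s'w)$, then $-(s+s')w\in C$. Hence $s=s'=0$ and then $d=0$.

(iii) Otherwise there are $z_j\to y$ and unit vectors $d_j\in\mathcal D(z_j)$ with $\phi(d_j)\le0$. A cluster point of $(d_j)$ contradicts $\phi\in\mathcal D(y)^\#$. □

The *Bishop-Phelps cone* (BP cone) of $\phi\in Y^*$ is $C(\phi)=\{d\mid\|d\|\le\phi(d)\}$. If $\|\phi\|_*>1$, its interior is given by the strict inequality [7, Proposition 2.3]. For $\ell:\Omega\to Y^*$ we write $C(\ell)$ for the map $y\mapsto C(\ell(y))$. The cones of $C(t\ell)$ grow with $t>0$.

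**Proposition 2.4.** *Let $\ell:\Omega\to Y^*$ be continuous and $\mathcal D=C(\ell)$.*

*(i) If $\|\ell\|_*\ge1$ on $\Omega$, then $\mathcal D$ is regular.*

*(ii) $\mathcal D$ is antisymmetric if*
$$(\ell(y)-\ell(z))(y-z)>-2\|y-z\|\quad\text{for all }y\ne z\text{ in }\Omega.\tag{1}$$

*(iii) An element $\bar y$ of a compact set $A\subset\Omega$ is properly nondominated if and only if it is nondominated w.r.t. $C(t\ell)$ for some $t>1$.*

*Proof.* Part (i) is immediate. For (ii), add the two inequalities that express mutual domination.

(iii) Let $\bar y$ be nondominated w.r.t. $C(t\ell)$ with $t>1$. Then it is nondominated w.r.t. $\mathcal D$. Passing to the limit gives $t\ell(\bar y)(-w)\le\|w\|$ for $w\in\operatorname{Tan}(A,\bar y)$, so $\bar y$ is properly nondominated.

Conversely, let $a_j\in A$ dominate $\bar y$ w.r.t. $C(t_j\ell)$, where $t_j\downarrow1$. We may assume $a_j\to a$. If $a\ne\bar y$, then $a$ dominates $\bar y$. If $a=\bar y$, a cluster point of $(a_j-\bar y)/\|a_j-\bar y\|$ lies in $\operatorname{Tan}(A,\bar y)\cap(-\mathcal D(\bar y))$. □

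Condition (1) holds for every monotone $\ell$. It still holds after adding an arbitrary map whose range has diameter less than $2$.

### 2.2 Scalarizing functionals

Let $\mathcal D$ be regular on a nonempty compact set $A$. Then
$$E(A)=\{(y,d)\mid y\in A,\ d\in\mathcal D(y),\ |d|=1\}$$
is compact.

**Definition 2.5.** (i) A *scalarizing functional* on $A$ is a convex function $u:Y\to\mathbb R$ with $\partial u(y)\subset\mathcal D(y)^\#$ for all $y\in A$.

(ii) An *exponential sum* is a function $\sum_{j=1}^Nc_j\exp\phi_j$, where $c_j>0$ and the $\phi_j$ span $Y^*$. We denote by $\mathcal U(A)$ the set of exponential sums that are scalarizing functionals on $A$.

(iii) A functional $\phi\in Y^*$ is *outward* for a nonempty compact set $Q\subset A$ if $\phi\in\mathcal D(a)^\#$ for every maximizer $a$ of $\phi$ on $Q$.

Exponential sums are smooth and strictly convex. The set $\mathcal U(A)$ is closed under addition and under multiplication by positive numbers.

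**Proposition 2.6.** *Let $u$ be a scalarizing functional on $A$. If $a\in A$ dominates $y$, then $u(a)<u(y)$. Every minimizer of $u$ on $A$ is properly nondominated.*

*Proof.* For $\phi\in\partial u(a)$ we have $u(y)-u(a)\ge\phi(y-a)>0$. So a minimizer $\bar y$ is nondominated. Let $w\in\operatorname{Tan}(A,\bar y)$. As $u$ is locally Lipschitz, its directional derivative at $\bar y$ in the direction $w$ is nonnegative. Hence $\phi(w)\ge0$ for some $\phi\in\partial u(\bar y)$, and so $-w\notin\mathcal D(\bar y)\setminus\{0\}$. □

## 3 Nondominated elements and their convex scalarizing functionals

### 3.1 A criterion for scalarization

The following theorem holds in every finite dimension. Its proof uses separation by measures, as in Sullivan's treatment of cone fields [17].

**Theorem 3.1.** *Let $\mathcal D$ be regular on a nonempty compact set $A\subset\mathbb R^n$. The following are equivalent.*

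*(i) $\mathcal U(A)\ne\emptyset$.*

*(ii) Some differentiable quasiconvex function $u$ on an open convex set containing $A$ satisfies $u'(y)\in\mathcal D(y)^\#$ for all $y\in A$.*

*(iii) Every nonempty compact set $Q\subset A$ has an outward functional.*

*Proof.* Clearly (i) implies (ii).

(ii)⇒(iii). Let $a$ maximize $u$ on $Q$ and put $\phi=u'(a)$. By quasiconvexity, $u(y)\le u(a)$ implies $\phi(y)\le\phi(a)$. In particular $a$ maximizes $\phi$ on $Q$. Let $b$ be any maximizer of $\phi$ on $Q$. If $u'(b)(w)<0$, then $u(b+tw)<u(b)\le u(a)$ for small $t>0$, and therefore $\phi(w)\le0$. Both $\phi$ and $u'(b)$ are nonzero, so $\phi$ is a positive multiple of $u'(b)$. Thus $\phi\in\mathcal D(b)^\#$.

(iii)⇒(i). For $\phi\in Y^*$ define a continuous function on $E(A)$ by
$$g_\phi(y,d)=\phi(d)\exp\phi(y).$$
Suppose that no finite nonnegative combination of these functions is strictly positive on $E(A)$. The strictly positive functions form an open convex set in the space of continuous functions on $E(A)$. By the Hahn-Banach and Riesz theorems there is a probability measure $\mu$ on $E(A)$ with
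$$\int g_\phi\,d\mu\le0\quad\text{for all }\phi\in Y^*.\tag{2}$$

Let $Q$ be the projection of $\operatorname{supp}\mu$ to $A$. Let $\phi$ be outward for $Q$ and put $c=\max_Q\phi$. By compactness there is $\delta>0$ such that $\phi(d)\ge\delta$ whenever $(y,d)\in\operatorname{supp}\mu$ and $\phi(y)\ge c-2\delta$. The number $\kappa=\mu\{(y,d)\mid\phi(y)>c-\delta\}$ is positive. For $t>0$ we obtain
$$t^{-1}\exp(-tc)\int g_{t\phi}\,d\mu\ \ge\ \delta\kappa\exp(-t\delta)-|\phi|\exp(-2t\delta).$$
The right side is positive for large $t$, which contradicts (2).

Hence some $u=\sum_jc_j\exp\phi_j$ with $c_j>0$ satisfies $u'(y)(d)>0$ on $E(A)$. Adding $\varepsilon\sum_{i=1}^n\exp y_i$ with small $\varepsilon>0$ gives an element of $\mathcal U(A)$. □

### 3.2 Existence result in the plane

The next proposition is where the dimension matters.

**Proposition 3.2.** *Let $\mathcal D$ be regular and antisymmetric on a nonempty compact convex set $A\subset\mathbb R^2$. Then $A$ has an outward functional.*

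*Proof.* Identify $Y^*$ with $\mathbb R^2$ and write $e(t)=(\cos t,\sin t)$.

*Step 1: the cones as intervals of real numbers.* By Proposition 2.3(i),(iii) and a partition of unity there is a continuous map $p$ on $A$ with $p(y)\in\mathcal D(y)^\#$. It has no zero because the cones are nontrivial. As $A$ is convex, $p(y)=|p(y)|\,e(\theta(y))$ for a continuous function $\theta:A\to\mathbb R$. The set
$$I(y)=\{s\in\mathbb R\mid |s-\theta(y)|\le\pi/2,\ e(s)\in\mathcal D(y)\}$$
is a nonempty compact interval $[\alpha(y),\beta(y)]$ of length less than $\pi$. The graph of $I$ is compact. Hence $\alpha$ is lower semicontinuous, $\beta$ is upper semicontinuous, and both are bounded.

For $a,b\in A$ we have the intermediate value property
$$\beta(a)\ge s\ge\alpha(b)\quad\Longrightarrow\quad s\in I(y)\text{ for some }y\in[a,b].\tag{3}$$
Indeed, the closed sets $\{\beta\ge s\}$ and $\{\alpha\le s\}$ cover the segment and both meet it, so they intersect on it.

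*Step 2: rotating a supporting line.* Let $A_t$ be the set of maximizers of $\langle e(t),\cdot\rangle$ on $A$. The set
$$\{t\in\mathbb R\mid\beta(a)\ge t+\pi/2\text{ for some }a\in A_t\}$$
is closed, nonempty and bounded above. Let $t_0$ be its maximum and put $\tau=t_0+\pi/2$. Choose $a\in A_{t_0}$ with $\beta(a)\ge\tau$.

Suppose that $A$ has no outward functional, and let $t_j\downarrow t_0$ with $t_0<t_j<t_0+\pi/2$. On $A_{t_j}$ we have $\beta<t_j+\pi/2$. If also $\alpha>t_j-\pi/2$ on $A_{t_j}$, then $e(t_j)$ would be outward. So there is $b_j\in A_{t_j}$ with $\alpha(b_j)\le t_j-\pi/2$. Along a subsequence $b_j\to b$, where
$$b\in A_{t_0}\quad\text{and}\quad\alpha(b)\le\tau-\pi.$$
We have $\langle e(t_j),b_j-a\rangle\ge0$ and $\langle e(t_0),b_j-a\rangle\le0$. Since
$$e(t_j)=\cos(t_j-t_0)\,e(t_0)+\sin(t_j-t_0)\,e(\tau),$$
it follows that $\langle e(\tau),b_j-a\rangle\ge0$. As $a,b\in A_{t_0}$, we get $b-a\in\mathbb R_+e(\tau)$.

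*Step 3: two points that dominate each other.* By (3) there is $x\in[a,b]$ with $\tau\in I(x)$. By (3) again there is $y\in[x,b]$ with $\tau-\pi\in I(y)$. The intervals are shorter than $\pi$, so $x\ne y$. Thus $y-x$ is a positive multiple of $e(\tau)\in\mathcal D(x)$, and $x-y$ is a positive multiple of $e(\tau-\pi)\in\mathcal D(y)$. This contradicts antisymmetry. □

We can now prove the main result.

**Theorem 3.3.** *Let $\mathcal D$ be regular on a convex set $\Omega\subset\mathbb R^2$. The following are equivalent.*

*(i) $\mathcal D$ is antisymmetric on $\Omega$.*

*(ii) Every nonempty compact convex subset of $\Omega$ has a nondominated element.*

*(iii) Every nonempty compact subset of $\Omega$ has a nondominated element.*

*(iv) $\mathcal D$ is acyclic on $\Omega$.*

*(v) $\mathcal U(A)\ne\emptyset$ for every nonempty compact set $A\subset\Omega$.*

*In this case every nonempty compact subset of $\Omega$ has a properly nondominated element.*

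*Proof.* Assume (i), and let $Q\subset\Omega$ be nonempty and compact. By Proposition 3.2, $\operatorname{conv}Q$ has an outward functional, and this functional is outward for $Q$. So Theorem 3.1 gives (v).

By Proposition 2.6, (v) implies (iii), (iv) and the last assertion. Clearly (iii) implies (ii), and (iv) implies (i).

Finally, suppose that $a$ and $b$ dominate each other. Then $a$ dominates all other points of $[a,b]$ and is itself dominated by $b$. So (ii) implies (i). □

**Example 3.4.** Identify the Euclidean plane with $\mathbb C$. Let $\Omega=\{p\mid\operatorname{Re}p\ge3\}$ and $\ell(p)=ip+b(p)$, where $b$ is any continuous map into an equilateral triangle with center $0$ and side $1.9$. Then $|b|\le1.1$, $|\ell|>1$ and (1) holds. So every nonempty compact subset of $\Omega$ has a nondominated element w.r.t. $C(\ell)$. The cones at $3+3i$ and $3-3i$ contain $-1$ and $1$, respectively. Hence no linear functional is strictly positive on all the cones.

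**Example 3.5.** Let $\ell(p)=ip$ on $\mathbb C$ and $\omega=e^{2\pi i/3}$. The map $C(\ell)$ is antisymmetric by (1). The points $3,3\omega,3\omega^2$ form a cycle, since $\ell(a)(\omega a-a)=\frac32|\omega a-a|$ for $|a|=3$. This shows that three assumptions of Theorem 3.3 are needed.

(i) On $\Omega=\mathbb C$ only nontriviality fails, namely on the open unit disc.

(ii) On $\Omega=\{p\mid|p|\ge1\}$ only convexity of the domain fails.

(iii) If we assign the cone $\mathbb R^2_+$ to the points of the open disc, only closedness of the graph fails. Antisymmetry persists, because $\ell(a)(y-a)=\ell(y)(y-a)<|y-a|$ for $|y|<1\le|a|$.

We say that the cones *share a ray* on $A$ if some $k\ne0$ belongs to $\mathcal D(y)$ for all $y\in A$. In this case the domain need not be convex.

**Corollary 3.6.** *Let $\mathcal D$ be antisymmetric on a nonempty set $A\subset\mathbb R^2$, with pointed convex cones that share a ray.*

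*(i) If $A$ is compact and $\mathcal D$ is regular on $A$, then $\mathcal U(A)\ne\emptyset$.*

*(ii) Without further assumptions, $\mathcal D$ is acyclic on $A$.*

*Proof.* (i) Put $\mathcal D(y)=\mathbb R_+k$ for $y\notin A$. The extension is regular on $\mathbb R^2$. It is antisymmetric because no cone contains $-k$. Apply Theorem 3.3.

(ii) Take a shortest cycle. At each of its points replace the cone by the subcone generated by $k$ and the step to the next point. Then (i) applies to this finite set, which contradicts Proposition 2.6. □

Part (ii) is the version for cones of Rose's theorem [15].

### 3.3 Scalar characterization for convex sets

Regularity is preserved when one cone is enlarged to another closed pointed convex cone. We use this to determine all possible derivatives of scalarizing exponential sums at a point.

**Proposition 3.7.** *Let $\mathcal D$ be regular and antisymmetric on a compact convex set $A\subset\mathbb R^2$, and let $\bar y\in A$. Then*
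$$\{u'(\bar y)\mid u\in\mathcal U(A)\}=\{\phi\in\mathcal D(\bar y)^\#\mid\phi(\bar y-a)>0\text{ for all }a\in A\text{ dominating }\bar y\}.$$

*Proof.* Denote the left side by $G$. If $u\in\mathcal U(A)$ and $a\in A$ dominates $\bar y$, then $u'(\bar y)(\bar y-a)\ge u(\bar y)-u(a)>0$. This proves one inclusion.

The set $G$ is nonempty by Theorem 3.3. It is convex and invariant under positive scaling. For $u\in\mathcal U(A)$ and $\psi\in Y^*$ we have $u+\varepsilon\exp\psi\in\mathcal U(A)$ for small $\varepsilon>0$. So $G$ contains a segment from each of its points in each direction, and it is therefore open.

Suppose that $\phi$ belongs to the right side but not to $G$. By separation there is $w\ne0$ with
$$\psi(w)<0\le\phi(w)\quad\text{for all }\psi\in G.\tag{4}$$
In particular $-w\notin\mathcal D(\bar y)$. Replace $\mathcal D(\bar y)$ by $\mathcal D(\bar y)+\mathbb R_+w$ and keep all other cones. By Proposition 2.3(ii) the new map is regular.

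It is also antisymmetric. Indeed, $\phi$ is nonnegative on the new cone, whereas $\phi(a-\bar y)<0$ for every $a\in A$ that dominates $\bar y$. Theorem 3.3 for the new map gives $u\in\mathcal U(A)$ with $u'(\bar y)(w)>0$. This contradicts (4). □

**Theorem 3.8.** *Let $\mathcal D$ be regular and antisymmetric on a nonempty compact convex set $A\subset\mathbb R^2$. A point $\bar y\in A$ is properly nondominated if and only if it minimizes some $u\in\mathcal U(A)$ on $A$. The set of these points is nonempty and path connected.*

*Proof.* Sufficiency is Proposition 2.6. Let $\bar y$ be properly nondominated. By Proposition 2.3(i) some $\phi\in\mathcal D(\bar y)^\#$ is nonnegative on $A-\bar y$. No point of $A$ dominates $\bar y$, so Proposition 3.7 gives $u\in\mathcal U(A)$ with $u'(\bar y)=\phi$. By convexity $\bar y$ minimizes $u$ on $A$.

The set is nonempty by Theorem 3.3. Let $u_0,u_1\in\mathcal U(A)$. For $s\in[0,1]$ the function $(1-s)u_0+su_1\in\mathcal U(A)$ has a unique minimizer on $A$. By compactness this minimizer depends continuously on $s$, which gives the required path. □

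For BP cones this also describes the weakly nondominated elements.

**Corollary 3.9.** *Let $A\subset\mathbb R^2$ be nonempty, compact and convex. Let $\ell$ be continuous on $A$ with $m=\min_A\|\ell\|_*>1$, and let $C(\ell)$ be antisymmetric on $A$. Then $\bar y\in A$ is weakly nondominated if and only if, for every $t\in[1/m,1)$, it minimizes on $A$ an exponential sum that is scalarizing for $C(t\ell)$. The weakly nondominated elements form a nonempty compact connected set.*

*Proof.* The set in question is
$$W=\{y\in A\mid\ell(a)(y-a)\le\|y-a\|\text{ for all }a\in A\}.$$
For $t\in[1/m,1)$ the map $C(t\ell)$ is regular and antisymmetric. Let $P_t$ be its set of properly nondominated elements. By Proposition 2.4(iii) the sets $P_t$ decrease in $t$ and contain $W$. Every $y\in\operatorname{cl}P_t$ satisfies $t\ell(a)(y-a)\le\|y-a\|$ for all $a\in A$. Hence
$$W=\bigcap_tP_t=\bigcap_t\operatorname{cl}P_t.$$
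Both claims follow from Theorem 3.8, since a decreasing intersection of nonempty compact connected sets is again such a set. □

### 3.4 Scalar characterization for nonconvex sets

For nonconvex sets we admit nonsmooth convex functionals.

**Theorem 3.10.** *Let $\mathcal D$ be regular and antisymmetric on a compact set $A\subset\mathbb R^2$, and let the cones share a ray on $A$. A point $\bar y\in A$ is properly nondominated if and only if it minimizes some scalarizing functional on $A$. The functional can be chosen so that $\bar y$ is its only minimizer on $A$.*

*Proof.* Sufficiency is Proposition 2.6. Let $\bar y$ be properly nondominated, and let $k\neq0$ lie in all the cones.

*Step 1. Every compact $Q\subset A$ with $\bar y\in Q\ne\{\bar y\}$ has an outward functional $\phi$ with $\phi(\bar y)<\max_Q\phi$.*

If some $a\in Q$ satisfies $\bar y-a\notin\mathcal D(\bar y)$, put $C=\mathcal D(\bar y)+\mathbb R_+(a-\bar y)$.

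Otherwise $Q-\bar y\subset-\mathcal D(\bar y)$, and properness shows that $\bar y$ is isolated in $Q$. Then take any $a\in Q\setminus\{\bar y\}$ and put $C=\mathbb R_+k+\mathbb R_+(a-\bar y)$. Here $\bar y-a\notin\mathbb R_+k$, because $a$ does not dominate $\bar y$.

In both cases, replacing $\mathcal D(\bar y)$ by $C$ gives a regular map on $Q$ whose cones contain $k$. It is antisymmetric because no point of $Q$ dominates $\bar y$. By Corollary 3.6(i) and Theorem 3.1, $Q$ has an outward functional $\phi$ for the new map. If $\bar y$ maximized $\phi$ on $Q$, then $\phi\in C^\#$ and $\phi(a)>\phi(\bar y)$, which is impossible. So $\phi$ has the required properties.

*Step 2: a functional that works away from $\bar y$.* Let $\mathcal W$ be the convex cone of all convex $C^1$ functions $g\ge0$ on $Y$ with $g(\bar y)=0$ and $g'(y)(d)\ge0$ on $E(A)$. Put
$$Z=\{(y,d)\in E(A)\mid g'(y)(d)=0\text{ for all }g\in\mathcal W\}.$$
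This set is compact. By taking finite sums we see that
$$\text{for each compact }N\subset E(A)\setminus Z\text{ some }g\in\mathcal W\text{ has }g'(y)(d)>0\text{ on }N.\tag{5}$$

We claim that $y=\bar y$ for all $(y,d)\in Z$. Otherwise apply Step 1 to the union $Q$ of $\{\bar y\}$ and the projection of $Z$ to $A$. By compactness we can choose $c$ with $\phi(\bar y)<c<\max_Q\phi$ such that
$$N=\{(y,d)\in E(A)\mid\phi(y)\ge c,\ \phi(d)\le0\}$$
does not meet $Z$. Take $g$ from (5). For large $\lambda$ the function
$$h=\lambda g+\big(\max\{\phi-c,0\}\big)^2$$
belongs to $\mathcal W$. At a point $(y,d)\in Z$ with $\phi(y)=\max_Q\phi$ we have $h'(y)(d)>0$. This contradicts the definition of $Z$ and proves the claim.

*Step 3: a functional that works near $\bar y$.* By properness and Proposition 2.3(i), for each unit vector $w\in\operatorname{Tan}(A,\bar y)$ some $\phi\in\mathcal D(\bar y)^\#$ satisfies $\phi(w)>0$. By compactness, finitely many functionals $\phi_1,\dots,\phi_r\in\mathcal D(\bar y)^\#$, $r\geq1$, serve for all such $w$. Put
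$$v(y)=\max_j\phi_j(y-\bar y).$$
There is an open neighborhood $U$ of $\bar y$ such that $v>0$ on $(A\cap U)\setminus\{\bar y\}$ and all $\phi_j$ belong to $\mathcal D(y)^\#$ for $y\in A\cap U$.

By Step 2 and (5), some $g\in\mathcal W$ has $g'(y)(d)>0$ for all $(y,d)\in E(A)$ with $y\notin U$. On $A\setminus U$ we have $g'\ne0$, and so $g>0$ there. Let $u=v+\lambda g$. Then $u(\bar y)=0$ and
$$\partial u(y)\subset\operatorname{conv}\{\phi_1,\dots,\phi_r\}+\lambda g'(y).$$
For every $\lambda\ge0$ the function $u$ is positive on $(A\cap U)\setminus\{\bar y\}$, and $\partial u(y)\subset\mathcal D(y)^\#$ on $A\cap U$. For large $\lambda$ both properties hold on the compact set $A\setminus U$ as well. □

## 4 Optimality conditions for nondominated solutions of bicriteria problems

Let $X$ be a normed space, $S\subset X$ and $F:X\to2^{\mathbb R^2}$. We consider the problem
$$\text{Minimize }F(x)\text{ subject to }x\in S.\tag{VP}$$
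Let $F_S$ equal $F$ on $S$ and have empty values elsewhere. A pair $(\bar x,\bar y)\in\operatorname{gr}F_S$ is a *properly nondominated solution* if $\bar y$ is a properly nondominated element of $F(S)$. For a convex graph, $x^*\in D^*F_S(\bar x,\bar y)(y^*)$ means that $(x^*,-y^*)$ is normal to $\operatorname{gr}F_S$ at $(\bar x,\bar y)$.

**Theorem 4.1.** *Let $A=F(S)$ be nonempty and compact, and let $\mathcal D$ be regular and antisymmetric on $A$. Assume that $A$ is convex or that the cones share a ray on $A$.*

*(i) (VP) has a properly nondominated solution. These solutions are exactly the solutions of the scalar problems*
$$\text{Minimize }u(y)\text{ subject to }x\in S,\ y\in F(x),$$
*where $u$ ranges over the scalarizing functionals on $A$.*

*(ii) (Fermat rule) If $\operatorname{gr}F_S$ is convex, then $(\bar x,\bar y)\in\operatorname{gr}F_S$ is a properly nondominated solution if and only if*
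$$0\in D^*F_S(\bar x,\bar y)(u'(\bar y))\quad\text{for some }u\in\mathcal U(A).$$

*Proof.* Part (i) follows from Proposition 2.6, Corollary 3.6 and Theorems 3.8 and 3.10. In (ii) the set $A$ is convex, and the inclusion says that $u'(\bar y)(y-\bar y)\ge0$ for all $y\in A$. This holds exactly when $\bar y$ minimizes $u$ on $A$. Apply Theorem 3.8. □

The sufficiency part of the Fermat rule in [7, Theorem 4.3], which concerns weakly nondominated solutions in Banach spaces, takes $\ell$ linear and monotone. For two objectives, Theorem 4.1(ii) needs neither property.

## 5 Results for three and more objectives

### 5.1 Counterexamples

In $\mathbb R^3$ each of the implications (i)⇒(ii), (ii)⇒(iii) and (iii)⇒(v) of Theorem 3.3 fails. All three examples use Euclidean BP cones with a Lipschitz map $\ell$ and $|\ell|>1$ everywhere. We write $y=(p,s)\in\mathbb C\times\mathbb R$ and $\omega=e^{2\pi i/3}$.

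**Example 5.1.** *Antisymmetry does not give existence in convex sets.* Let $\Delta=\operatorname{conv}\{1,\omega,\omega^2\}$, let $\Pi$ be the metric projection onto $\Delta$, and put
$$\ell(p,s)=\big(1.1\,e^{11\pi i/12}\,\Pi(p),\ 2\big).$$
The range of $\ell$ has diameter $1.1\sqrt3<2$, so $C(\ell)$ is antisymmetric by (1).

At the vertex $\omega^j$, the directions to $0$ and to $\omega^{j+1}$ both form the angle $\pi/12$ with the first component of $\ell$. Moreover $1.1\cos(\pi/12)>1$. So in the plane $s=0$ this vertex dominates all other points of $\operatorname{conv}\{\omega^j,0,\omega^{j+1}\}$, through the interior of its cone. Hence $\Delta\times\{0\}$ has no weakly nondominated element.

**Example 5.2.** *Existence in convex sets does not give existence in finite sets.* Let $\ell(p,s)=(ip,2)$ and let $A$ be nonempty, compact and convex. By the Hartman-Stampacchia theorem [12], every continuous map $\ell:A\to Y^*$ admits $\bar y\in A$ with
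$$\ell(\bar y)(a-\bar y)\ge0\quad\text{for all }a\in A.\tag{6}$$
Here $\ell(a)(\bar y-a)=\ell(\bar y)(\bar y-a)\le0$. So $\bar y$ is nondominated w.r.t. $C(T\ell)$ for every $T\ge1$. But the three points $(3\omega^j,0)$ form a cycle for $C(\ell)$, as in Example 3.5.

**Example 5.3.** *Existence in all compact sets does not give a quasiconvex scalarization.* Fix $M>1$ and $T\ge1$. Let $N$ be a large integer and $\delta=N^{-3/2}$. Let $\Pi$ now be the projection onto the closed unit disc, and put
$$\Phi(p,s)=\big(p,\ s-2\delta\operatorname{Re}(\Pi(p)^N)\big),\qquad w(p,s)=\delta^2\operatorname{Re}p+s^2/2,$$
$$\ell(y)=M\,\frac{\nabla w(\Phi(y))}{|\nabla w(\Phi(y))|}.$$
The map $\Phi-\mathrm{id}$ is Lipschitz of rank $2N^{-1/2}$, and $w$ is convex. For $d\in C(T\ell(y))\setminus\{0\}$ and large $N$ this gives
$$w(\Phi(y+d))-w(\Phi(y))\ge|\nabla w(\Phi(y))|\Big(\frac1{TM}-\frac2{\sqrt N}\Big)|d|>0.$$
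So $C(T\ell)$ is acyclic, and minimizing $w\circ\Phi$ yields a nondominated element of any nonempty compact set. The same then holds for $C(\ell)$.

Now consider the $2N$ points $a_j=(e^{i\pi j/N},(-1)^j\delta)$ and the midpoints $b_j=(a_{j-1}+a_{j+1})/2$. We have
$$\nabla w(\Phi(a_j))=\big(\delta^2,\,-(-1)^j\delta\big),\qquad b_j-a_j=\Big(\big(\cos\tfrac\pi N-1\big)e^{i\pi j/N},\,-2(-1)^j\delta\Big).$$
Since $N^{-2}=o(\delta)$, the angle between these vectors tends to $0$ as $N\to\infty$, uniformly in $j$. So for large $N$ each $a_j$ dominates $b_j$ w.r.t. $C(\ell)$. If $u$ is quasiconvex and $j$ maximizes $u(a_j)$, then $u(b_j)\le u(a_j)$. Hence no quasiconvex function on $\operatorname{conv}\{a_j\}$ increases strictly under domination.

### 5.2 Existence result for enlarged cones

Examples 5.2 and 5.3 persist however large the factor $T$ in the hypothesis is. In contrast, a large enough factor rules out Example 5.1. The proof is a quantitative form of an argument of Aussel and Hadjisavvas [1] for quasimonotone maps, applied on several scales.

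**Theorem 5.4.** *Let $n\ge2$ and let $\mathbb R^n$ carry any norm. Let $\ell:\mathbb R^n\to(\mathbb R^n)^*$ be continuous with $1\le m\le\|\ell\|_*\le M$. Suppose that $C(T\ell)$ is antisymmetric on $\mathbb R^n$ for some*
$$T\ge6(5M)^{n-1}/m.$$
*Then every nonempty compact convex set $A$ has a properly nondominated element w.r.t. $C(\ell)$.*

*Proof.* For $a\in A$ consider the compact set
$$H(a)=\{x\in A\mid2\ell(a)(x-a)\le\|x-a\|\}.$$
By Proposition 2.4(iii), a common point of these sets is properly nondominated. By Fan's lemma [9] such a point exists if the convex hull of any finitely many $a_i\in A$ is covered by the sets $H(a_i)$.

Suppose that this covering property fails. Then there are finitely many $a_i\in A$ and a point $x$ in their convex hull with
$$\ell(a_i)(x-a_i)>\rho_i/2,\qquad\rho_i=\|x-a_i\|>0.$$
Put $v_i=(a_i-x)/\rho_i$, $\nu=\ell/\|\ell\|_*$ and $\eta=1/(Tm)$.

If $\|y-x\|\le\rho_i/(4M)$, then $\ell(a_i)(y-a_i)>\rho_i/4$ and $\|y-a_i\|\le5\rho_i/4$. Since $T\ge5$, the point $a_i$ dominates $y$ w.r.t. $C(T\ell)$. Antisymmetry therefore gives
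$$\nu(y)(a_i-y)\le\eta\|a_i-y\|\le2\eta\rho_i\quad\text{whenever }\|y-x\|\le\rho_i/(4M).\tag{7}$$

The polytope $V=\operatorname{conv}\{v_i\}$ contains $0$. By (7) with $y=x$ we have $\nu(x)\le\eta$ on $V$. Hence $V$ has a boundary point $z$ with $\|z\|\le\eta$. By Carathéodory's theorem in a supporting hyperplane, $z$ is a convex combination of at most $n$ of the $v_i$. After renumbering,
$$z=\sum_{i=1}^q\mu_iv_i,\qquad q\le n,\qquad\rho_1\le\dots\le\rho_q.$$
Put $\sigma_j=\mu_1+\dots+\mu_j$ and $\sigma_0=0$.

Fix $j\le q$ and let $r=\rho_j/(4M)$. Apply (6) to $\nu$ on the ball with center $x$ and radius $r$. This gives a point $y$ of the ball with $\nu(y)(x-y)\ge r$. By (7),
$$\nu(y)(v_i)\le2\eta-r/\rho_i\quad\text{for }j\le i\le q.$$
For $i<j$ we use $\nu(y)(v_i)\le1$. Thus
$$-\eta\le\nu(y)(z)\le\sigma_{j-1}+2\eta-\frac{\mu_j}{4M},$$
and so $\sigma_j+3\eta\le5M(\sigma_{j-1}+3\eta)$. By induction, $\sigma_{q-1}+3\eta\le3\eta(5M)^{n-1}$.

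Finally, $\|z\|\le\eta$ and the triangle inequality give $\mu_q\le\sigma_{q-1}+\eta$. Therefore
$$1=\sigma_{q-1}+\mu_q\le2\sigma_{q-1}+\eta<6\eta(5M)^{n-1}\le1,$$
which is a contradiction. □

## 6 Conclusions

For regular ordering maps on convex subsets of the plane, antisymmetry is necessary and sufficient for the existence of nondominated elements in all compact sets. It also yields convex scalarizing functionals. These characterize the properly nondominated elements of compact convex sets, and of all compact sets if the cones share a ray.

The equivalence fails for three objectives. In higher dimensions we have the criterion of Theorem 3.1 and the sufficient condition of Theorem 5.4. We do not know the smallest admissible factor $T$ in the latter. Example 5.1 shows that $T=1$ is not enough.

The main theorem has a counterpart for *minimal* elements, that is, points $\bar y\in A$ with $(\bar y-\mathcal D(\bar y))\cap A=\{\bar y\}$. Let $\mathcal D$ be regular on a convex set $\Omega\subset\mathbb R^2$. Then every nonempty compact subset of $\Omega$ has a minimal element if and only if $-\mathcal D$ is antisymmetric. Necessity follows by considering two-point sets. For sufficiency, apply Theorem 3.3 to $-\mathcal D$ and maximize the resulting functional. A maximizer dominates no point of the set w.r.t. $-\mathcal D$, so it is minimal w.r.t. $\mathcal D$.
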